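\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,mathrsfs,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathscr{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\Es}{E_{\star,N}}
\newcommand{\FT}{F_N^{\mathrm{TAP}}}
\newcommand{\qEA}{q^{\mathrm{EA}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[TAP decomposition from two samples]{TAP decomposition of multi-species spherical spin glasses from two samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

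\begin{abstract}
Subag proved that the free energy of a multi-species spherical mixed $p$-spin model has a TAP representation at a nonnegative overlap vector $q$ exactly when arbitrarily many Gibbs samples can have pairwise overlaps close to $q$ at subexponential cost. We show that two samples suffice, and that the representation then extends to the Gibbs measure: for every $t>0$, all but an exponentially small part of the mass lies in at most $e^{tN}$ bands around points of nearly maximal TAP free energy. We identify these overlaps, show that they form a lattice, and determine at which of them the TAP correction is the Onsager term. The largest one yields a decomposition into pure states with an exponentially small remainder. The number of species is fixed and there is no deterministic external field. No convexity, genericity or perturbation is assumed.
\end{abstract}

\maketitle

\section{Introduction}

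In a multi-species spin glass the spins fall into finitely many classes, and the variance of a coupling depends on the classes which it connects. This paper concerns the spherical models, in the setting of Subag \cite{S1}.

Let $\Sp$ be a fixed finite set, and for each $N$ let $(I_s)_{s\in\Sp}$ be a partition of $\{1,\dots,N\}$ whose sizes $N_s=|I_s|$ satisfy $N_s/N\to\lambda_s\in(0,1)$. The overlap of $\sigma,\sigma'\in\R^N$ is the vector $R(\sigma,\sigma')\in\R^\Sp$ with entries $R_s(\sigma,\sigma')=N_s^{-1}\sum_{i\in I_s}\sigma_i\sigma_i'$. Put
\[
S_N(q)=\{m\in\R^N:\ R(m,m)=q\},\qquad q\in[0,1]^\Sp .
\]
Configurations are points of the product of spheres $S_N=S_N(1)$, and $\mu$ is its uniform probability measure. On $\R^\Sp$, products, inequalities and the operations $|x|$, $x\vee y$, $x\wedge y$ are coordinatewise, and $\|x\|=\max_s|x_s|$. For $m\in\R^N$, the vector $xm$ is obtained by multiplying the coordinates in $I_s$ by $x_s$.

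A \emph{mixture} is a series
\[
\xi(x)=\sum_{p\in\mathbb Z_+^\Sp\setminus\{0\}}\Delta_p^2x^p,\qquad x^p=\prod_{s}x_s^{p_s},
\]
with $\xi(1+\epsilon)<\infty$ for some $\epsilon>0$. Linear terms are allowed. The \emph{Hamiltonian} is $H_N=\sum_p\Delta_pH_{N,p}$, where the $H_{N,p}$ are independent centered Gaussian polynomials, homogeneous of degree $p_s$ in the species $s$, with covariance $NR(\cdot,\cdot)^p$. Thus $\E H_N(m)H_N(m')=N\xi(R(m,m'))$ on the convex hull of $S_N$. The free energy and the Gibbs measure are
\[
F_N=\frac1N\log\int_{S_N}e^{H_N}d\mu,\qquad dG_N=e^{H_N-NF_N}d\mu .
\]
All the results below hold for every nonzero mixture.

Thouless, Anderson and Palmer \cite{TAP} proposed to describe a spin glass through a free energy functional of the magnetization. A generalized form of their approach was developed by Subag \cite{FE} for spherical models with one species, by Chen, Panchenko and Subag \cite{CPS} for Ising spins, and in \cite{S1} for the present models. It is based on the first of the two notions below. Let $\cT_n(q,\epsilon)$ be the set of $(\sigma^1,\dots,\sigma^n)\in S_N^n$ with $\|R(\sigma^i,\sigma^j)-q\|<\epsilon$ for all $i\neq j$.

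\begin{defn}
Following \cite{S1}, call $q\in[0,1)^\Sp$ \emph{multi-samplable} if
\[
\lim_{N\to\infty}\frac1N\log\E G_N^{\otimes n}(\cT_n(q,\epsilon))=0\qquad\text{for all }n\geq1,\ \epsilon>0 .
\]
Call $q\in[-1,1]^\Sp$ \emph{samplable} if
\[
\limsup_{N\to\infty}\frac1N\log\E G_N^{\otimes2}(\cT_2(q,\epsilon))=0\qquad\text{for all }\epsilon>0 .
\]
\end{defn}

For $q\in[0,1)^\Sp$, let $F_N(q)$ be the free energy of the mixture
\[
\xi_q(x)=\xi(q+(1-q)x)-\xi(q)-\nabla\xi(q)\cdot((1-q)x),
\]
and let $\Es(q)=\frac1N\max_{S_N(q)}H_N$. To a point $m\in S_N(q)$ we attach the band
\[
B(m,\delta)=\{\sigma\in S_N:\ \|R(\sigma,m)-q\|\leq\delta\}
\]
and the TAP free energy
\[
\FT(m)=\frac1NH_N(m)+T_N(q),\qquad T_N(q)=\frac12\sum_s\lambda_s\log(1-q_s)+\E F_N(q).
\]
The main theorem of \cite{S1} (Theorem 2 there) states that
\begin{equation}\label{eq:ineq}
\E F_N\geq\E\Es(q)+T_N(q)+o(1)
\end{equation}
for every $q\in[0,1)^\Sp$, with equality if and only if $q$ is multi-samplable. Our main result weakens this condition and strengthens the conclusion.

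\begin{thm}[TAP representation and decomposition]\label{thm:main}
For $q\in[0,1)^\Sp$ the following are equivalent.
\begin{enumerate}
\item[(i)] $q$ is samplable.
\item[(ii)] $q$ is multi-samplable.
\item[(iii)] $\E F_N=\E\Es(q)+T_N(q)+o(1)$.
\item[(iv)] For all $t,\delta>0$ there is $c>0$ such that for large $N$, with probability at least $1-e^{-cN}$, there is a set $\cM\subset S_N(q)$ with
\[
|\cM|\leq e^{tN},\qquad\max_{m\in\cM}|\FT(m)-F_N|\leq t,\qquad G_N\Big(\bigcup_{m\in\cM}B(m,\delta)\Big)\geq1-e^{-cN}.
\]
\end{enumerate}
\end{thm}

The new implications are (i)$\Rightarrow$(ii) and (ii)$\Rightarrow$(iv). By the first, the TAP representation holds at every $q\in[0,1)^\Sp$ in the support of any subsequential limit of the overlap distribution. For comparison with the second, the argument of \cite{S1} produces one band of mass $e^{-o(N)}$. This leaves open the possibility that almost all of the mass is far from every such band, which (iv) excludes.

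To describe the samplable overlaps we use the Crisanti--Sommers formula. For a probability measure $\nu$ with compact support in $[0,1)^\Sp$, set
\begin{gather*}
D_{\nu,s}(u)=\int_u^1\nu\{x_s\leq v\}\,dv=1-u-\int(x_s-u)_+\,d\nu(x),\\
\cP_\xi(\nu)=\frac12\Big(\xi(1)-\int\xi\,d\nu\Big)+\frac12\sum_s\lambda_s\int_0^1\Big(\frac1{D_{\nu,s}(u)}-\frac1{1-u}\Big)du .
\end{gather*}
Chen and Mourrat \cite[Theorem 1.1]{CM} recently identified the limiting free energy without assuming that $\xi$ is convex. Chen, Issa and Mourrat \cite[Theorem 2.3 and Remark 2.4]{CIM} showed that their formula is the one obtained in the convex case by Bates and Sohn \cite{BS}. In our notation (see Section \ref{sec:outline}),
\begin{equation}\label{eq:CS}
F:=\lim_{N\to\infty}\E F_N=\inf_\nu\cP_\xi(\nu).
\end{equation}
Fix a minimizer $\zeta$. It exists and its marginals are unique; see \cite{CIM} or Lemma \ref{lem:opt} below. Write $D_s=D_{\zeta,s}$, and let $\qEA_s$ be the largest point in the support of the $s$-th marginal. For $x\in(-1,1)^\Sp$ define
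\begin{equation}\label{eq:g}
\chi_s(x_s)=\int_0^{|x_s|}\frac{|x_s|-u}{D_s(u)^2}\,du,\qquad f(x)=\xi(x)-\sum_s\lambda_s\chi_s(x_s),\qquad g(x)=\max f-f(x),
\end{equation}
and let $K=\{x\in[0,1)^\Sp:\ g(x)=0\}$.

\begin{thm}[Samplable overlaps]\label{thm:overlaps}
A vector $q\in[-1,1]^\Sp$ is samplable if and only if $|q|\in K$ and $\xi(q)=\xi(|q|)$. The set $K$ is compact, contains $\supp\zeta$, and is closed under $\vee$ and $\wedge$. In particular it has a greatest element $q^{\max}\geq\qEA$.

The set $K$ is totally ordered if $\xi$ is a monomial. It is also totally ordered if every two species occur together in a term of $\xi$ which involves no other species.
\end{thm}

By compactness, the overlap of two samples leaves a given neighborhood of the samplable set with exponentially small probability. In the totally ordered cases the species are therefore synchronized, up to signs, outside an exponentially unlikely event.

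It was shown in \cite[Theorem 3]{S1} that $\E F_N(q)$ tends to the Onsager term $\frac12\xi_q(1)$ at a maximal multi-samplable overlap, under a convergence hypothesis which now follows from \cite{CM}. By the two theorems above, $q^{\max}$ is the only maximal overlap. The next result gives the distance from the Onsager term on all of $K$.

\begin{thm}[Onsager correction]\label{thm:onsager}
For every $q\in K$,
\begin{align}
\lim_{N\to\infty}\E\Es(q)&=\sum_s\lambda_s\int_0^{q_s}\frac{du}{D_s(u)},\label{eq:E}\\
\lim_{N\to\infty}\E F_N(q)&=\frac12\xi_q(1)-\frac12\sum_s\lambda_s\int_{q_s}^1(1-u)\Big(\frac1{D_s(u)}-\frac1{1-u}\Big)^2du.\label{eq:Fq}
\end{align}
Hence, for $q\in K$, we have $\E F_N(q)\to\frac12\xi_q(1)$ if and only if $q\geq\qEA$.
\end{thm}

At $q^{\max}$, the points in (iv) approximate the magnetizations of pure states.

\begin{cor}[Pure states]\label{cor:pure}
Let $q=q^{\max}$ and $\epsilon>0$. There is $c>0$ such that for large $N$, with probability at least $1-e^{-cN}$, there are at most $e^{\epsilon N}$ disjoint sets $A_i\subset S_N$ of total Gibbs mass at least $1-e^{-cN}$, and points $m_i\in S_N(q)$, with the following properties. If $G^i=G_N(\,\cdot\,|A_i)$ and $\bar m_i=\int\sigma\,dG^i$, then for all $i$ and $s$,
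\begin{gather*}
\int|R_s(\sigma,\sigma')-q_s|\,dG^i(\sigma)\,dG^i(\sigma')\leq\epsilon,\qquad R_s(\bar m_i-m_i,\bar m_i-m_i)\leq\epsilon,\\
\Big|\frac1NH_N(m_i)+\frac12\sum_s\lambda_s\log(1-q_s)+\frac12\xi_q(1)-F_N\Big|\leq\epsilon .
\end{gather*}
\end{cor}

Several earlier results for one species are related to ours. Talagrand \cite{TalPure} and Jagannath \cite{Jag} constructed pure states, with a remainder of mass $o(1)$, under the Ghirlanda--Guerra identities, and Subag \cite{FE} placed these states on bands. Finer descriptions are known at very low temperature for pure and nearly pure models \cite{Geom,BSZ}. Counterparts of Theorem \ref{thm:onsager} appear in \cite{FE} and in the work of Huang and Sellke \cite{HS}, who build trees of TAP states from the Parisi minimizer. For even mixtures, overlaps were excluded through bounds on coupled copies by Talagrand \cite{Tal}, Panchenko and Talagrand \cite{PT}, and Auffinger and Chen \cite{AC}. Our trial paths in Section \ref{sec:two} are modeled on theirs. The additional difficulties here are that $\xi$ need not be convex, that $q$ may have mixed signs, and that $|q|$ need not be comparable with the points of $\supp\zeta$.

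For several species, Panchenko \cite{PanMulti} proved synchronization of the overlaps after a perturbation of the Hamiltonian. Bates and Sohn \cite{BS} gave conditions under which the Parisi minimizer breaks symmetry simultaneously in different species. Subag \cite{S2} used \cite{S1} to compute the free energy of the pure models.

Two of our tools are borrowed. One is the log-concavity of the disorder given a Gibbs sample, combined with a transitive symmetry. It was used to prove concentration of overlaps by Boursier, Chen, Ho, Issa and Mourrat \cite{BCHIM}; see also \cite{Ho,BM} and the references there. The other is Mourrat's method \cite{M1,M2} for bounding non-convex free energies, which we apply in the Appendix. We claim no novelty for the resulting bound. Indeed, \cite{BCHIM} reports that the limit has by now been identified for spherical vector models as well. We prove the bound in order to have the exact form that we need.

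Section \ref{sec:outline} reduces the theorems to three propositions, which are proved in Sections \ref{sec:cover}, \ref{sec:terms} and \ref{sec:two}. They are combined in Section \ref{sec:final}.

\section{Additional results and outline of the main proofs}\label{sec:outline}

Throughout, $N$ is large and $c,C>0$ do not depend on $N$. By Gaussian concentration, $\Es(q)$ and the free energies below deviate from their means by a fixed amount with exponentially small probability. By \cite[Lemma 25]{S1} there is $L$ such that, with probability at least $1-e^{-N}$,
\begin{equation}\label{eq:lip}
|H_N(m)-H_N(m')|\leq LN\|R(m-m',m-m')\|^{1/2}
\end{equation}
for all $m,m'$ in the convex hull of $S_N$.

For $m\in S_N(q)$, let $B(m,n,\delta)$ consist of the tuples in $B(m,\delta)^n$ with $\|R(\sigma^i,\sigma^j)-q\|\leq\delta$ for $i\neq j$. The following statement combines Theorem 6, Proposition 8 and equation (4.2) of \cite{S1}.

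\begin{prop}[Subag]\label{prop:subag}
Let $q\in[0,1)^\Sp$ and $t>0$. There are $n_0$ and $\delta_0>0$ such that for fixed $n\geq n_0$ and $0<\delta\leq\delta_0$, and large $N$, with probability at least $1-4e^{-N}$,
\[
\sup_{m\in S_N(q)}\Big|\frac1{nN}\log G_N^{\otimes n}(B(m,n,\delta))-\big(\FT(m)-F_N\big)\Big|\leq t .
\]
\end{prop}

We next explain how \eqref{eq:CS} is read from \cite{CM,CIM}. Call $\nu$ \emph{monotone} if it is the image of Lebesgue measure under a nondecreasing map $[0,1)\to\R^\Sp$. After rescaling the overlaps and integrating by parts, the formula in those papers is \eqref{eq:CS} for entire $\xi$, with the infimum over monotone $\nu$. Removing a part $\eta$ from the mixture changes either side by at most $\eta(1)/2$, so the formula extends to all mixtures by truncation. Now let $\nu^\uparrow$ be the monotone measure with the same marginals as $\nu$. For every $w\in[0,1]^\Sp$,
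\begin{equation}\label{eq:rearr}
\int\xi(x\wedge w)\,d\nu\leq\int\xi(x\wedge w)\,d\nu^\uparrow .
\end{equation}
Indeed, for nonnegative variables $X_i$,
\[
\E\prod_iX_i=\int\mathbb P(X_i>t_i\text{ for all }i)\,dt\leq\int\min_i\mathbb P(X_i>t_i)\,dt,
\]
with equality when they are nondecreasing functions of one variable. Taking $w=1$ shows that the restriction to monotone measures may be dropped.

The first step of the proof does not use \eqref{eq:CS}.

\begin{prop}\label{prop:cover}
If $q$ is multi-samplable, then (iv) of Theorem \ref{thm:main} holds.
\end{prop}

Multi-samplability says that configurations with many partners at overlap $q$ are not exponentially rare. A concentration inequality then shows that the other configurations are exponentially rare. So the barycenters of randomly drawn tuples give bands which cover almost everything.

The other two steps compare both the TAP representation and samplability with the function $g$.

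\begin{prop}\label{prop:terms}
If $q\in K$, then \eqref{eq:E}, \eqref{eq:Fq} and (iii) of Theorem \ref{thm:main} hold.
\end{prop}

\begin{prop}\label{prop:two}
If $q\in[-1,1]^\Sp$ is samplable, then $q\in(-1,1)^\Sp$ and $g(q)=0$.
\end{prop}

The last proposition rests on a bound for two coupled copies. For $q\in(-1,1)^\Sp$, let $\mu_q$ be the probability measure on $\{(\sigma^1,\sigma^2)\in S_N^2:R(\sigma^1,\sigma^2)=q\}$ which is invariant under $\mathcal O=\prod_sO(N_s)$. Put
\[
\Phi_N(q)=\frac1N\log\int e^{H_N(\sigma^1)+H_N(\sigma^2)}d\mu_q,\qquad U(q)=\limsup_{N\to\infty}\E\Phi_N(q)+\frac12\sum_s\lambda_s\log(1-q_s^2).
\]
Let $Q_s=\left(\begin{smallmatrix}1&q_s\\q_s&1\end{smallmatrix}\right)$. For a family $A=(A_s)_{s\in\Sp}$ of $2\times2$ matrices, let $\Xi(A)=\sum_{i,j=1}^2\xi((A_s^{ij})_{s\in\Sp})$. We write $\preceq$ for the positive semidefinite order.

\begin{lem}\label{lem:interp}
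Let $k\geq1$ and $0=a_0<a_1<\dots<a_{k+1}=1$. For each $s$, let $0\preceq P_{s,0}\preceq\dots\preceq P_{s,k}\prec P_{s,k+1}=Q_s$ be symmetric matrices. Put $P(v)=(P_{s,l})_s$ for $v\in[a_l,a_{l+1})$, and
\begin{gather*}
V_{s,l}=\sum_{j=l}^{k+1}a_j(P_{s,j}-P_{s,j-1}),\qquad 1\leq l\leq k+1,\\
\cE_s=\tr(P_{s,0}V_{s,1}^{-1})+\sum_{l=1}^k\frac1{a_l}\log\frac{\det V_{s,l}}{\det V_{s,l+1}}+\log\det V_{s,k+1}.
\end{gather*}
Then
\[
U(q)\leq\frac12\Big(\Xi(Q)-\int_0^1\Xi(P(v))\,dv\Big)+\frac12\sum_s\lambda_s\cE_s .
\]
\end{lem}

The lemma is proved in the Appendix. A samplable $q$ satisfies $U(q)\geq2F$, and we will find a trial path for which the bound is at most $2F$. Two variations of this path give two constraints on $q$, which together force $g(q)=0$.

\section{Decomposition: proof of Proposition \ref{prop:cover}}\label{sec:cover}

\subsection{An auxiliary lemma}

\begin{lem}\label{lem:conc}
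Let $X:C(S_N)\times S_N\to\R$ be measurable and let $\ell>0$. Suppose that $X(h\circ O^{-1},O\sigma)=X(h,\sigma)$ for all $O\in\mathcal O$, and that $|X(h,\sigma)-X(h',\sigma)|\leq\frac\ell N\|h-h'\|_\infty$. Then there is a number $x_N$ such that for all $t>0$,
\[
\E G_N\{\sigma:\ |X(H_N,\sigma)-x_N|>t\}\leq2\exp\Big(-\frac{Nt^2}{2\ell^2\xi(1)}\Big).
\]
\end{lem}

\begin{proof}
Fix $\sigma_0\in S_N$. The group $\mathcal O$ preserves the law of $H_N$ and acts transitively on $S_N$. Hence, for bounded measurable $\psi$,
\[
\E\int\psi(X(H_N,\sigma))\,dG_N(\sigma)=\E\Big[\psi(X(H_N,\sigma_0))\,e^{H_N(\sigma_0)-NF_N}\Big].
\]
Suppose first that $\xi$ is a polynomial, so that $H_N$ is a linear function of a finite-dimensional standard Gaussian vector $J$. The right-hand side is an expectation under the probability density proportional to
\[
\exp\big(-\tfrac12\|J\|_2^2+H_N(\sigma_0)-NF_N\big).
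\]
As $H_N(\sigma_0)$ is linear in $J$ and $F_N$ is convex in $J$, minus the logarithm of this density has Hessian at least the identity. By the Bakry--\'Emery criterion and Herbst's argument \cite[Section 5.1]{Led}, a $1$-Lipschitz function then deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$. The function $J\mapsto X(H_N,\sigma_0)$ is $\ell\sqrt{\xi(1)/N}$-Lipschitz, and the claim follows.

For general $\xi$, fix $N$ and truncate the mixture at degree $k$. As $k\to\infty$ the truncated Hamiltonians converge uniformly on $S_N$ almost surely, so the laws of $X$ converge weakly. By tightness, the centering constants stay bounded. Any limit point of these constants may be taken as $x_N$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cover}}

Fix $t,\delta>0$, and take $n_0,\delta_0$ from Proposition \ref{prop:subag} with $t/2$ in place of $t$. We may assume that $\delta\leq\delta_0$. Choose $n\geq\max(n_0,4)$ and $\epsilon>0$ with $\epsilon+\sqrt{\epsilon+1/n}\leq\delta$, and write $\cT_k=\cT_k(q,\epsilon)$.

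For $\tau=(\sigma^1,\dots,\sigma^{2n})\in\cT_{2n}$, let $m'=\frac1n\sum_{i\leq n}\sigma^i$. Let $m(\tau)\in S_N(q)$ be obtained by rescaling $m'$ in each species, which is possible for almost every $\tau$. Then
\[
R_s(m(\tau)-m',m(\tau)-m')\leq|R_s(m',m')-q_s|\leq\epsilon+1/n .
\]
By Cauchy--Schwarz, any $\sigma$ whose overlaps with $\sigma^1,\dots,\sigma^n$ are within $\epsilon$ of $q$ lies in $B(m(\tau),\delta)$. In particular,
\begin{equation}\label{eq:centre}
(\sigma^{n+1},\dots,\sigma^{2n})\in B(m(\tau),n,\delta),\qquad\text{and}\qquad(\sigma,\tau)\in\cT_{2n+1}\ \Longrightarrow\ \sigma\in B(m(\tau),\delta).
\end{equation}

\emph{Step 1: almost every configuration has many partners.} Let
\[
X(H_N,\sigma)=\frac1N\log G_N^{\otimes2n}\{\tau:\ (\sigma,\tau)\in\cT_{2n+1}\}\leq0 .
\]
The set in braces is open and, for large $N$, nonempty. Thus $X$ is finite, and Lemma \ref{lem:conc} applies with $\ell=4n$. By multi-samplability,
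\[
\E G_N\{X>-t/8\}\geq\E\int e^{NX}dG_N-e^{-tN/8}=\E G_N^{\otimes(2n+1)}(\cT_{2n+1})-e^{-tN/8}=e^{-o(N)} .
\]
The lemma therefore forces $x_N\geq-t/4$ for large $N$. Let $A=\{\sigma:X(H_N,\sigma)\geq-t/2\}$. By the lemma again and Markov's inequality, with probability at least $1-e^{-cN}$,
\begin{equation}\label{eq:A}
G_N(A)\geq1-e^{-cN}.
\end{equation}
From now on, fix a realization of $H_N$ for which \eqref{eq:A} and the estimate of Proposition \ref{prop:subag} hold.

\emph{Step 2: centers of low TAP free energy are rare.} That estimate gives $\FT(m)\leq F_N+t/2$ for all $m\in S_N(q)$. Call $m$ \emph{bad} if $\FT(m)<F_N-t$. For bad $m$,
\[
G_N^{\otimes n}(B(m,n,\delta))\leq e^{-ntN/2}\leq e^{-2tN}.
\]
The point $m(\tau)$ depends only on $\sigma^1,\dots,\sigma^n$. Integrating first over the other $n$ configurations and using \eqref{eq:centre}, we get
\begin{equation}\label{eq:bad}
G_N^{\otimes2n}\{\tau\in\cT_{2n}:\ m(\tau)\text{ is bad}\}\leq e^{-2tN}.
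\end{equation}

\emph{Step 3: random covering.} Draw $M=\lfloor e^{tN}\rfloor$ independent tuples $\tau_j$ from $G_N^{\otimes2n}$, and let $\cM=\{m(\tau_j):\tau_j\in\cT_{2n}\}$. By \eqref{eq:bad}, $\cM$ contains a bad point with probability at most $e^{-tN}$. By \eqref{eq:centre}, a given $\sigma\in A$ lies in none of the bands $B(m,\delta)$, $m\in\cM$, with probability at most $(1-e^{-tN/2})^M\leq e^{-2N}$. So the uncovered part of $A$ has Gibbs mass at most $e^{-N}$ with probability at least $1-e^{-N}$. Some outcome of the draws therefore has no bad point and leaves at most $e^{-cN}+e^{-N}$ of the mass uncovered. Decreasing $c$ gives (iv).\qed

\section{Computation of the terms: proof of Proposition \ref{prop:terms}}\label{sec:terms}

\subsection{The minimizer}

Define $\chi_{\nu,s}$ and $f_\nu$ as in \eqref{eq:g}, with $D_{\nu,s}$ in place of $D_s$. We also use the formulas for $D_{\rho,s}$ and $\cP_\xi(\rho)$ when $\rho$ is a signed measure of total mass one, compactly supported in $[0,1)^\Sp$, with all $D_{\rho,s}$ positive on $[0,1)$. We have $D_{\nu,s}(u)-D_{\rho,s}(u)=\int(x_s-u)_+\,d(\rho-\nu)$. Together with the identity $\frac1y-\frac1x=\frac{x-y}{x^2}+\frac{(x-y)^2}{x^2y}$, this gives
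\begin{equation}\label{eq:expand}
\cP_\xi(\rho)=\cP_\xi(\nu)-\frac12\int f_\nu\,d(\rho-\nu)+\frac12\sum_s\lambda_s\int_0^1\frac{(D_{\nu,s}-D_{\rho,s})^2}{D_{\nu,s}^2D_{\rho,s}}\,du .
\end{equation}
The criterion below goes back to Talagrand \cite{Tal} for one species. The convexity behind it is studied for several species in \cite{CIM}.

\begin{lem}\label{lem:opt}
For every mixture, $\cP_\xi$ has a minimizer, and all minimizers have the same marginals. A measure $\nu$ is a minimizer if and only if every point of $\supp\nu$ maximizes $f_\nu$ on $[0,1)^\Sp$. In this case
\begin{equation}\label{eq:value}
2\cP_\xi(\nu)=\xi(1)-\max f_\nu-\sum_s\lambda_s\int_0^1(1-u)\Big(\frac1{D_{\nu,s}(u)}-\frac1{1-u}\Big)^2du .
\end{equation}
\end{lem}

\begin{proof}
Choose $b<1$ with $\lambda_sb/(1-b)\geq\partial_s\xi(1)$ for all $s$. Given $\nu$ and $s$, let $\eta=\int(x_s-b)_+\,d\nu$, and replace the coordinate $x_s$ by $x_s\wedge b$. This lowers $\int\xi\,d\nu$ by at most $\eta\,\partial_s\xi(1)$. It raises $D_{\nu,s}$ by $\eta$ on $[0,b]$ and lowers it nowhere. As both versions of $D_{\nu,s}(u)$ are at most $1-u$, the $s$-th integral in $\cP_\xi$ drops by at least $\eta b/(1-b)$. So we may restrict to measures on $[0,b]^\Sp$. These form a compact set on which $\cP_\xi$ is continuous, and a minimizer exists.

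Necessity of the criterion follows from \eqref{eq:expand} with $\rho=(1-t)\nu+t\delta_x$ and $t\downarrow0$. Sufficiency and the uniqueness of the marginals follow from the last term of \eqref{eq:expand}, which is positive unless the marginals agree. For a minimizer,
\[
\int\xi\,d\nu=\max f_\nu+\sum_s\lambda_s\int\chi_{\nu,s}(x_s)\,d\nu=\max f_\nu+\sum_s\lambda_s\int_0^1\frac{1-u-D_{\nu,s}(u)}{D_{\nu,s}(u)^2}\,du,
\]
which gives \eqref{eq:value}.
\end{proof}

We record some properties of $g$. The function $\chi_s$ is even and $C^2$, with $\chi_s''(u)=D_s(|u|)^{-2}$. It tends to infinity at $\pm1$, because $D_s(u)\leq1-u$. Moreover,
\begin{equation}\label{eq:sign}
g(x)=g(|x|)+\xi(|x|)-\xi(x)\geq g(|x|)\geq0 .
\end{equation}
Thus $K$ is compact, it contains $\supp\zeta$, and $\nabla g$ vanishes at every zero of $g$ in the open cube $(-1,1)^\Sp$. Since the mixed second derivatives of $\xi$ are nonnegative on $[0,1]^\Sp$,
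\begin{equation}\label{eq:submod}
g(x\vee y)+g(x\wedge y)\leq g(x)+g(y),\qquad x,y\in[0,1)^\Sp .
\end{equation}
Hence $K$ is closed under $\vee$ and $\wedge$.

\subsection{Proof of Proposition \ref{prop:terms}}

Fix $q\in K$, so that $g(q)=0$ and $\nabla g(q)=0$.

\emph{The correction.} Let $\tilde\zeta$ be the image of $\zeta$ under $x\mapsto(x\vee q-q)/(1-q)$. Then
\[
D_{\tilde\zeta,s}(u)=\frac{D_s(q_s+(1-q_s)u)}{1-q_s}.
\]
For $x\in[0,1)^\Sp$ and $y=q+(1-q)x$, it follows that
\[
\chi_{\tilde\zeta,s}(x_s)=\chi_s(y_s)-\chi_s(q_s)-\chi_s'(q_s)(y_s-q_s),
\]
and so
\[
\xi_q(x)-\sum_s\lambda_s\chi_{\tilde\zeta,s}(x_s)=f(y)-f(q)-\nabla f(q)\cdot(y-q)=-g(y).
\]
This function is nonpositive. It vanishes on $\supp\tilde\zeta$, since $x\vee q\in K$ for $x\in\supp\zeta$. By Lemma \ref{lem:opt}, $\tilde\zeta$ minimizes $\cP_{\xi_q}$. Now \eqref{eq:Fq} follows from \eqref{eq:CS} and \eqref{eq:value} for $\xi_q$, by a linear change of variables.

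\emph{The ground state energy.} For $\beta>0$, the process $\sigma\mapsto\beta H_N(\sqrt q\,\sigma)$ on $S_N$ has mixture $\xi^\beta(x)=\beta^2\xi(qx)$, and its free energy is at most $\beta\Es(q)$. Since $g(qx)\geq g(q)$, every $\nu$ satisfies
\[
\int(\xi(q)-\xi(qx))\,d\nu\geq\sum_s\lambda_s\int(\chi_s(q_s)-\chi_s(q_sx_s))\,d\nu=\sum_s\lambda_s\int_0^1\frac{q_s^2D_{\nu,s}(u)}{D_s(q_su)^2}\,du .
\]
Fix $b<1$ and discard the nonnegative contributions of $u>b$. By the arithmetic--geometric mean inequality,
\begin{align*}
\frac1\beta\cP_{\xi^\beta}(\nu)&\geq\frac12\sum_s\lambda_s\int_0^b\Big(\frac{\beta q_s^2D_{\nu,s}(u)}{D_s(q_su)^2}+\frac1{\beta D_{\nu,s}(u)}\Big)du+\frac{\log(1-b)}{2\beta}\\
&\geq\sum_s\lambda_s\int_0^{bq_s}\frac{du}{D_s(u)}+\frac{\log(1-b)}{2\beta}.
\end{align*}
Apply \eqref{eq:CS} to $\xi^\beta$, and let $\beta\to\infty$ and then $b\to1$. We obtain $\liminf\E\Es(q)\geq E$, where $E$ is the right-hand side of \eqref{eq:E}.

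\emph{The sum.} Using $g(q)=0$ and $\nabla g(q)=0$ once more,
\begin{align*}
\xi_q(1)&=\xi(1)-\max f-\sum_s\lambda_s\big(\chi_s(q_s)+(1-q_s)\chi_s'(q_s)\big)\\
&=\xi(1)-\max f-\sum_s\lambda_s\int_0^{q_s}\frac{1-u}{D_s(u)^2}\,du .
\end{align*}
Therefore
\[
2E+\sum_s\lambda_s\log(1-q_s)+\xi_q(1)=\xi(1)-\max f-\sum_s\lambda_s\int_0^{q_s}(1-u)\Big(\frac1{D_s(u)}-\frac1{1-u}\Big)^2du .
\]
By \eqref{eq:Fq} and \eqref{eq:value}, this says that $E+\lim T_N(q)=F$. Then \eqref{eq:ineq} gives $\limsup\E\Es(q)\leq E$. This proves both \eqref{eq:E} and (iii).\qed

\section{Two samples: proof of Proposition \ref{prop:two}}\label{sec:two}

\subsection{Reduction to the coupled free energy}

\begin{lem}\label{lem:reduce}
If $q$ is samplable, then $q\in(-1,1)^\Sp$ and $U(q)\geq2F$.
\end{lem}

\begin{proof}
Under $\mu^{\otimes2}$, the coordinates of the overlap are independent, with densities proportional to $(1-u^2)^{(N_s-3)/2}$. On the event \eqref{eq:lip}, the density of $G_N^{\otimes2}$ is at most $e^{4LN}$. If $|q_s|=1$ for some $s$, then $\mu^{\otimes2}(\cT_2(q,\epsilon))\leq e^{-(4L+1)N}$ for small $\epsilon$, so $q$ is not samplable.

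Now let $q\in(-1,1)^\Sp$. Given $(\sigma^1,\sigma^2)$ with overlap $r$, put
\[
\hat\sigma^2=q\sigma^1+\sqrt{\frac{1-q^2}{1-r^2}}\,(\sigma^2-r\sigma^1).
\]
Under $\mu^{\otimes2}$, the pair $(\sigma^1,\hat\sigma^2)$ has law $\mu_q$ and is independent of $r$. If $\|r-q\|<\epsilon$ with $\epsilon$ small, then $|H_N(\hat\sigma^2)-H_N(\sigma^2)|\leq C\epsilon N$ on the event \eqref{eq:lip}. On this event,
\[
\frac1N\log G_N^{\otimes2}(\cT_2(q,\epsilon))\leq\Phi_N(q)+\frac12\sum_s\lambda_s\log(1-q_s^2)-2F_N+C\epsilon+o(1).
\]
Suppose that $U(q)<2F$. For small $\epsilon$, by concentration, the right-hand side is below a negative constant outside an event of exponentially small probability. Then $q$ is not samplable.
\end{proof}

\subsection{A family of trial paths}

Fix $q\in(-1,1)^\Sp$, and $b<1$ with $\|q\|<b$ and $\supp\zeta\subset[0,b]^\Sp$. Let $r\in[-b,b]^\Sp$ satisfy $\|q-r\|\leq(1-b)/2$. Write $r=\kappa w$ with $w=|r|$ and $\kappa\in\{\pm1\}^\Sp$, and put $h=\kappa(q-r)$. For a measure $\nu$, let $\nu^\wedge$ and $\nu^\vee$ be its images under $x\mapsto x\wedge w$ and $x\mapsto x\vee w$.

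\begin{lem}\label{lem:trial}
Let $\nu$ be a probability measure on $[0,b]^\Sp$ and let $\rho=\nu+\nu^\wedge-\delta_w$. Then, with $C$ depending only on $b$,
\begin{equation}\label{eq:trial}
U(q)\leq2\cP_\xi(\rho)+\xi(q)-\xi(r)-\sum_s\lambda_sh_s\int_0^{w_s}\frac{du}{D_{\rho,s}(u)^2}+C\|h\|^2 .
\end{equation}
\end{lem}

\begin{proof}
We have
\[
D_{\rho,s}(u)=\int_u^1(1+\mathbf 1_{v<w_s})\,\nu\{x_s\leq v\}\,dv,
\]
which is at least $1-b$ for $u\leq b$. Replacing $\nu$ by $\nu^\uparrow$ does not change $D_{\rho,s}$, so by \eqref{eq:rearr} it does not increase the right-hand side of \eqref{eq:trial}. That side is also weakly continuous in $\nu$. We may thus assume that $\nu=\sum_{l=0}^k(a_{l+1}-a_l)\delta_{x^l}$ with $x^0\leq\dots\leq x^k$.

Apply Lemma \ref{lem:interp} with
\[
P_{s,l}=\begin{pmatrix}x_s^l&\kappa_s(x_s^l\wedge w_s)\\\kappa_s(x_s^l\wedge w_s)&x_s^l\end{pmatrix},\qquad0\leq l\leq k .
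\]
Fix a species and drop it from the notation. The vectors $(1,\pm\kappa)$ are eigenvectors of all these matrices and of $Q$. The eigenvalues of $P_l$ are $x^l+x^l\wedge w$ and $(x^l-w)_+$, and those of $Q$ are $1\pm(w+h)$. So the matrices are ordered as required. The eigenvalues of $V_l$ are $D_\rho(x^{l-1})+h$ and $D_\rho(x^{l-1}\vee w)-h$.

The function $D_\rho$ is constant on $[0,x^0]$. On $(x^{l-1},x^l)$ it has derivative $-a_l(1+\mathbf 1_{u<w})$, where we set $x^{k+1}=1$. Writing the logarithms in $\cE$ as integrals, we find
\begin{align*}
\cE&=\int_0^w\frac{2\,du}{D_\rho+h}+\int_w^b\Big(\frac1{D_\rho+h}+\frac1{D_\rho-h}\Big)du+\log\big((1-b)^2-h^2\big)\\
&\leq2\int_0^1\Big(\frac1{D_\rho}-\frac1{1-u}\Big)du-2h\int_0^w\frac{du}{D_\rho^2}+Ch^2 .
\end{align*}

We return to vector notation. Comparing monomials gives $\xi(r)-\xi(\kappa(x\wedge w))\leq\xi(w)-\xi(x\wedge w)$. Hence
\begin{align*}
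\frac12\Big(\Xi(Q)-\int_0^1\Xi(P(v))\,dv\Big)&=\xi(1)+\xi(q)-\int\big(\xi(x)+\xi(\kappa(x\wedge w))\big)d\nu\\
&\leq\xi(1)-\int\xi\,d\rho+\xi(q)-\xi(r).
\end{align*}
The two estimates give \eqref{eq:trial}.
\end{proof}

For $t\in[0,\frac12]$, choose $\nu=(\frac12+t)\zeta+(\frac12-t)\zeta^\vee$. The corresponding signed measure is
\[
\rho_t=(\tfrac12+t)(\zeta+\zeta^\wedge-\delta_w)+(\tfrac12-t)\zeta^\vee .
\]
In each coordinate, the pair $x_s\wedge w_s,\ x_s\vee w_s$ is a permutation of $x_s,\ w_s$. So $\rho_0$ has the same marginals as $\zeta$. Thus $D_{\rho_0,s}=D_s$, and $D_{\rho_t,s}-D_s$ is $O(t)$ and vanishes on $[b,1]$. For $x\in\supp\zeta$, \eqref{eq:submod} gives $g(x\wedge w)-g(w)\leq-g(x\vee w)$. Therefore $\int g\,d\rho_t\leq-2t\int g\,d\zeta^\vee$, and \eqref{eq:expand} at $\zeta$ yields
\begin{equation}\label{eq:rhot}
2\cP_\xi(\rho_t)\leq2F-2t\int g(x\vee w)\,d\zeta(x)+Ct^2 .
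\end{equation}

\subsection{Proof of Proposition \ref{prop:two}}

By Lemma \ref{lem:reduce}, $q\in(-1,1)^\Sp$ and $U(q)\geq2F$.

First take $r=q$. By \eqref{eq:trial} and \eqref{eq:rhot} with small $t>0$, we have $\int g(x\vee|q|)\,d\zeta=0$. So $x\vee|q|\in K$ for every $x\in\supp\zeta$. Let $q_s^{\min}$ be the smallest point in the support of the $s$-th marginal of $\zeta$. The vector $q^{\min}$ is the coordinatewise minimum of finitely many points of $\supp\zeta$, and $K$ is closed under $\wedge$. Hence
\begin{equation}\label{eq:y}
y:=q^{\min}\vee|q|\in K .
\end{equation}

Next take $t=0$ and any $r$ near $q$. Since $h_s\int_0^{w_s}D_s^{-2}\,du=(q_s-r_s)\chi_s'(r_s)$, the same two inequalities give
\[
0\leq U(q)-2F\leq-\nabla g(q)\cdot(q-r)+O(\|q-r\|^2).
\]
It follows that
\begin{equation}\label{eq:crit}
\nabla g(q)=0 .
\end{equation}

It remains to compare the critical points $q$ and $y$. For $z_1,\dots,z_k\in[-1,1]$,
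\[
1-\prod_iz_i\leq\frac12\sum_i\Big(1+\prod_{j\neq i}z_j\Big)(1-z_i).
\]
Indeed, both sides are affine in each variable, so it is enough to check the vertices of the cube. At a vertex with $n$ negative entries the inequality reads $1-(-1)^n\leq n(1-(-1)^n)$. As $|q|\leq y$, we can write $q=zy$ with $\|z\|\leq1$ and apply this to each monomial of $\xi$. The result is
\[
\xi(y)-\xi(q)\leq\tfrac12(\nabla\xi(y)+\nabla\xi(q))\cdot(y-q).
\]
For each $\chi_s$ the corresponding relation is an equality:
\[
\chi_s(y_s)-\chi_s(q_s)=\tfrac12(\chi_s'(y_s)+\chi_s'(q_s))(y_s-q_s).
\]
If $y_s=|q_s|$, both sides vanish. Otherwise $y_s=q_s^{\min}$, so $D_s$ is constant on $[0,y_s]$ and $\chi_s$ is quadratic on $[-y_s,y_s]$. Subtracting,
\[
g(q)-g(y)\leq-\tfrac12(\nabla g(y)+\nabla g(q))\cdot(y-q).
\]
By \eqref{eq:y} and \eqref{eq:crit}, both $g(y)$ and the right-hand side are zero. Hence $g(q)=0$.\qed

\section{TAP representation: proof of Theorems \ref{thm:main}--\ref{thm:onsager} and Corollary \ref{cor:pure}}\label{sec:final}

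\subsection{Proof of Theorems \ref{thm:main} and \ref{thm:onsager}}

If (i) holds, then $q\in K$ by Proposition \ref{prop:two}. If $q\in K$, then (iii) holds by Proposition \ref{prop:terms}. Statement (iii) implies (ii) by \cite[Theorem 2]{S1}, and (ii) clearly implies (i). So (i)--(iii) are all equivalent to $q\in K$.

They imply (iv) by Proposition \ref{prop:cover}. Conversely, the set $\cM$ in (iv) is nonempty. So for each $t>0$ we have $F_N\leq\Es(q)+T_N(q)+t$ with probability tending to one. Concentration and \eqref{eq:ineq} then give (iii).

The formulas of Theorem \ref{thm:onsager} are part of Proposition \ref{prop:terms}. The $s$-th integral in \eqref{eq:Fq} vanishes exactly when $D_s(u)=1-u$ on $[q_s,1]$, that is, when $q_s\geq\qEA_s$.\qed

\subsection{Proof of Theorem \ref{thm:overlaps}}

The stated condition is necessary for samplability, by Proposition \ref{prop:two} and \eqref{eq:sign}. Conversely, let $q=\kappa w$ with $w\in K$, $\kappa\in\{\pm1\}^\Sp$ and $\xi(q)=\xi(w)$. Every $p$ with $\Delta_p\neq0$ then satisfies $\kappa^p=1$ or $w^p=0$. In the second case $H_{N,p}$ vanishes on $S_N(w)$. Hence $H_N(\kappa m)=H_N(m)$ on $S_N(w)$.

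Fix $t,\epsilon>0$. Choose $n$ and $\delta$ as in Proposition \ref{prop:subag} for $w$, such that also $|\Sp|(1/n+3\delta)\leq\epsilon^2/2$. By that proposition and (iii), with probability tending to one, every maximizer $m$ of $H_N$ on $S_N(w)$ satisfies
\[
G_N^{\otimes n}(B(m,n,\delta))\geq e^{-2tnN}.
\]
For a tuple in $B(m,n,\delta)$, the matrix $(R_s(\sigma^i-m,\sigma^j-m))_{i,j}$ has operator norm at most $1+3n\delta$. Thus, for any $v$ in the convex hull of $S_N$,
\[
\sum_s\sum_{i\leq n}R_s(\sigma^i-m,v)^2\leq|\Sp|(1+3n\delta)\leq n\epsilon^2/2 .
\]
So at least half of the $\sigma^i$ lie in $A(m,v)=\{\sigma:\|R(\sigma-m,v)\|\leq\epsilon\}$. This gives $e^{-2tnN}\leq2^nG_N(A(m,v))^{n/2}$, that is, $G_N(A(m,v))\geq\frac14e^{-4tN}$.

Fix a maximizer $m$. Then $\kappa m$ is also a maximizer, and $R(m,\kappa m)=q$. If $\sigma\in A(m,\kappa m)$ and $\sigma'\in A(\kappa m,\sigma)$, then $\|R(\sigma,\sigma')-q\|\leq2\epsilon$. Such pairs have mass at least $\frac1{16}e^{-8tN}$. Since $t$ and $\epsilon$ are arbitrary, $q$ is samplable.

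The compactness and lattice properties of $K$ were shown in Section \ref{sec:terms}. For the last assertions, let $x,y\in K$, $z=x\vee y\in K$ and $T=\{s:z_s>0\}$. Join distinct $s,s'\in T$ if they occur together in a term of $\xi$ all of whose species lie in $T$. Suppose that $s$ and $s'$ are joined and $x_s<y_s$. That term gives $\partial_{s'}\xi(z)>\partial_{s'}\xi(x)$. As $\nabla g$ vanishes at $x$ and $z$, we get $\chi_{s'}'(z_{s'})>\chi_{s'}'(x_{s'})$, and so $x_{s'}<y_{s'}$. Therefore $x$ and $y$ are comparable whenever this graph on $T$ is connected.

Under the second hypothesis of the theorem the graph is complete. Suppose instead that $\xi$ is a monomial. Each $s\in T$ satisfies $\partial_s\xi(z)=\lambda_s\chi_s'(z_s)>0$. So $T$ is either empty or the set of species in the monomial, and the graph is again complete.\qed

\subsection{Proof of Corollary \ref{cor:pure}}

Every samplable vector is at most $q=q^{\max}$. By compactness and Markov's inequality there is $c_1>0$ such that, with probability at least $1-e^{-c_1N}$,
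\[
G_N^{\otimes2}\{R_s(\sigma,\sigma')\geq q_s+\epsilon/4\text{ for some }s\}\leq e^{-c_1N}.
\]
Apply (iv) with $t=\delta=\min(c_1/8,\epsilon/16)$, and list the points of $\cM$ as $m_1,m_2,\dots$. Let $A_i=B(m_i,\delta)\setminus\bigcup_{j<i}B(m_j,\delta)$. Discard the sets of mass less than $e^{-2tN}$, whose total mass is at most $e^{-tN}$. For each remaining $i$,
\[
\int(R_s-q_s)_+\,d(G^i)^{\otimes2}\leq\epsilon/4+e^{-c_1N/2}.
\]
Since $A_i\subset B(m_i,\delta)$, we also have
\[
\int(R_s-q_s)\,d(G^i)^{\otimes2}=R_s(\bar m_i,\bar m_i)-q_s\geq R_s(\bar m_i-m_i,\bar m_i-m_i)-2\delta .
\]
These bounds and the identity $|u|=2u_+-u$ give the first two estimates of the corollary. The third follows from (iv) and Theorem \ref{thm:onsager}, because $q^{\max}\geq\qEA$.\qed

\appendix
\section*{Appendix: the bound for two coupled copies}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

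We prove Lemma \ref{lem:interp} by Mourrat's contact point argument \cite{M1,M2}, with an affine test function. Write $\tau=(\sigma^1,\sigma^2)$, $\tau_i=(\sigma_i^1,\sigma_i^2)\in\R^2$ and $\bR_s(\tau,\tau')=N_s^{-1}\sum_{i\in I_s}\tau_i(\tau_i')^{\top}$. The process $H_N(\sigma^1)+H_N(\sigma^2)$ has covariance $N\Xi(\bR)$.

\subsection*{Synchronization}
Regard $\bR=(\bR_s)_s$ as a block diagonal matrix of size $2|\Sp|$, and let $\bR^{\circ d}$ be its entrywise power. Enumerate as $C_1,C_2,\dots$ the functions $\prod_{i\leq n}e_i^\top\bR^{\circ d}e_i$, with $n,d\geq1$ and rational vectors $e_i$. Scale them by positive constants so that $|C_j|\leq1$ when the entries lie in $[-1,1]$. Each $C_j(\bR)$ is a covariance with constant diagonal. Let $h_j(\tau)$ be independent centered Gaussian processes with these covariances.

We use Panchenko's synchronization theorem \cite[Theorem 4]{PanVec}. Suppose that a limiting array $(\bR^{\ell,\ell'})$ of overlap matrices of replicas satisfies
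\begin{equation}\label{eq:GG}
n\,\E[\psi\,C_j(\bR^{1,n+1})]=\E[\psi]\,\E[C_j(\bR^{1,2})]+\sum_{\ell=2}^n\E[\psi\,C_j(\bR^{1,\ell})]
\end{equation}
for all $j$, all $n\geq2$ and all continuous functions $\psi$ of the overlaps of the first $n$ replicas. Then, almost surely, $\bR^{1,2}$ is symmetric, positive semidefinite, and equal to a deterministic $\preceq$-nondecreasing function of its trace.

\subsection*{The enriched free energy}
Let $(\pi_\alpha)_{\alpha\in\mathbb N^k}$ be the Ruelle cascade with parameters $a_1<\dots<a_k$. Let $\alpha\wedge\alpha'$ denote the depth of the last common ancestor. For positive semidefinite matrices $Y=(Y_{s,l})_{s\in\Sp,\,0\leq l\leq k}$, put $|Y|=\sum_{s,l}\tr Y_{s,l}$ and
\[
z_i(\alpha)=\sum_{l=0}^kY_{s,l}^{1/2}z_{i,\alpha|l},\qquad i\in I_s,
\]
with independent standard Gaussian vectors in $\R^2$ attached to the sites and the vertices of the tree. Let $b_j=2^{-j}N^{1/3}$. For $t\in[0,1]$ and $u\in\prod_{j\leq N}[0,2b_j]$, define $\varphi_N(t,Y,u)=\frac1N\E\log Z$, where
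\[
Z=\sum_\alpha\pi_\alpha\int\exp\Big(\sqrt t\big(H_N(\sigma^1)+H_N(\sigma^2)\big)+\sum_iz_i(\alpha)\cdot\tau_i+\sum_{j\leq N}u_jh_j(\tau)\Big)d\mu_q(\tau).
\]
Let $\langle\cdot\rangle$ be the associated Gibbs average.

We need three standard facts about cascades; see \cite[Section 2.3 and Theorem 4.4]{PanBook} and \cite{M2}. First, an average $\E\log\sum_\alpha\pi_\alpha e^{X_\alpha}$ is computed by applying $X\mapsto a_l^{-1}\log\E e^{a_lX}$ at the depths $l=k,\dots,1$, and then taking the expectation of the result $X_0$. Second, $\E\langle\mathbf 1\{\alpha\wedge\alpha'\geq l\}\rangle=1-a_l$. Third, $\operatorname{Var}(\log Z)=O(N)$ for bounded $Y$. For the last fact, note that $X_0$ is an $O(\sqrt N)$-Lipschitz function of Gaussian variables. Moreover, $\log Z-X_0$ is a difference of two variables, each distributed as the logarithm of the total mass of the unnormalized cascade, which has finite variance.

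\subsection*{The initial condition}
Put
\[
M_{s,l}=Q_s-\int_{a_l}^1P_s(v)\,dv,\qquad\mathcal L(Y)=\frac12\sum_{s,l}\lambda_s\tr(Y_{s,l}M_{s,l}),\qquad\mathcal H=\frac12\sum_s\lambda_s(\cE_s-\log\det Q_s).
\]
We claim that, uniformly in $Y$,
\begin{equation}\label{eq:init}
\varphi_N(0,Y,0)\leq\mathcal L(Y)+\mathcal H+o(1)(1+|Y|).
\end{equation}

Fix a species, drop it from the notation, and let $n=N_s$. Write a standard Gaussian $n\times2$ matrix as $\Theta W^{1/2}$, where $\Theta^\top\Theta=nI$ and $\Theta$ is independent of $W$. Then $\Theta Q^{1/2}$ has the law of $(\tau_i)_{i\in I_s}$. By the central limit theorem, the event $\Omega=\{I\preceq W\preceq(1+n^{-1/2})I\}$ has probability bounded below. By rotation invariance, $\E[W^{1/2}|\Omega]=\gamma I$ with $\gamma\geq1$. Put $y=\Theta W^{1/2}Q^{1/2}$. For fixed $(z_i)$, Jensen's inequality gives
\[
\E e^{\sum z_i\cdot\tau_i}\leq\E e^{\gamma\sum z_i\cdot\tau_i}\leq C\,\E\big[e^{\sum z_i\cdot y_i}\mathbf 1_\Omega\big].
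\]
On $\Omega$, the density of $y$ is at most $(2\pi e)^{-n}(\det Q)^{-n/2}$, and $\sum_iy_i^\top\Lambda y_i\leq(n+\sqrt n)\tr(\Lambda Q)$ for any $\Lambda\succ0$. A Gaussian integration then yields
\[
\log\E e^{\sum z_i\cdot\tau_i}\leq\frac n2\big(\tr(\Lambda Q)-2-\log\det(\Lambda Q)\big)+\frac12\sum_iz_i^\top\Lambda^{-1}z_i+C+\sqrt n\tr(\Lambda Q).
\]

Take $\Lambda=\Lambda_{k+1}$, where $\Lambda_1=V_1^{-1}$ and $\Lambda_{l+1}=\Lambda_l+a_lY_l$. For $z'\sim N(0,Y_l)$,
\[
\frac1{a_l}\log\E\exp\Big(\frac{a_l}2(z+z')^\top\Lambda_{l+1}^{-1}(z+z')\Big)=\frac12z^\top\Lambda_l^{-1}z+\frac1{2a_l}\log\frac{\det\Lambda_{l+1}}{\det\Lambda_l}.
\]
By the cascade recursion, up to the error in \eqref{eq:init}, the species contributes at most $\lambda_s/2$ times
\begin{equation}\label{eq:contr}
\tr(\Lambda Q)-2-\log\det(\Lambda Q)+\sum_{l=1}^k\frac1{a_l}\log\frac{\det\Lambda_{l+1}}{\det\Lambda_l}+\tr(Y_0V_1).
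\end{equation}
For $2\leq l\leq k+1$, the coefficient of $\log\det\Lambda_l$ in \eqref{eq:contr} is $c_l=a_{l-1}^{-1}-a_l^{-1}>0$. Bound these terms using $\log\det\Lambda_l\leq\tr(\Lambda_lV_l)-2-\log\det V_l$. Summation by parts gives
\[
a_l\Big(Q+\sum_{j>l}c_jV_j\Big)=V_{l+1}+a_lP_l=M_l\quad(1\leq l\leq k),\qquad M_0=V_1,\qquad M_1=V_1+a_1P_0 .
\]
So in the resulting bound, $Y_l$ appears through $\tr(Y_lM_l)$. The traces involving $\Lambda_1$ add up to $2/a_1+\tr(P_0V_1^{-1})$, and the numerical constants add up to $-2/a_1$. Hence \eqref{eq:contr} is at most $\sum_l\tr(Y_lM_l)+\cE-\log\det Q$, which proves \eqref{eq:init}.

\subsection*{The contact point}
Let $\mathcal A=\frac12(\Xi(Q)-\int_0^1\Xi(P(v))\,dv)$. Fix $\eta>0$, put $\theta=\eta(1+2\sum_s\partial_s\xi(1)/\lambda_s)$, and consider
\[
\Psi_N(t,Y,u)=\varphi_N(t,Y,u)-\mathcal L(Y)-t(\mathcal A+\theta)-\eta|Y|-\frac4N\sum_{j\leq N}(u_j-b_j)^2 .
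\]
By Jensen's inequality, $\varphi_N(t,Y,u)\leq\varphi_N(0,Y,0)+t\,\Xi(Q)/2+o(1)$ and $\Psi_N(0,0,b)\geq0$. With \eqref{eq:init}, this shows that $\Psi_N$ attains its maximum at some point $(t_N,Y_N,u_N)$, with $Y_N$ bounded in $N$. If $t_N=0$ for all large $N$, then
\[
\E\Phi_N(q)-\mathcal A-\theta\leq\Psi_N(1,0,b)\leq\Psi_N(0,Y_N,u_N)\leq\mathcal H+o(1),
\]
and the lemma follows by letting $\eta\to0$. So suppose that $t_N>0$ along a subsequence. We derive a contradiction, evaluating everything at the maximum.

Fix $j$. Gaussian integration by parts gives $0\leq N\partial_{u_j}\varphi_N\leq2u_j$. Hence the maximum has $u_j\in[b_j,4b_j/3]$, in the interior of its interval. Let $\phi(y)$ be $\log Z$ with $u_j$ replaced by $u_j+y$. By maximality,
\[
\E\phi(y)-\E\phi(0)-y\,\E\phi'(0)\leq4y^2,\qquad|y|\leq b_j/2 .
\]
In particular $\E\langle(h_j-\langle h_j\rangle)^2\rangle=\E\phi''(0)\leq8$. Since $\phi$ is convex, for $0<y\leq b_j/2$ we also have
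\[
|\phi'(0)-\E\phi'(0)|\leq4y+\frac1y\sum_{y'\in\{0,\pm y\}}|\phi(y')-\E\phi(y')| .
\]
Taking $y=N^{1/4}$ and using the variance bound, we get
\[
\E\big\langle|h_j-\E\langle h_j\rangle|\big\rangle=O(N^{1/4})=o(u_j).
\]
Integration by parts in $\E\langle\psi\,h_j(\tau^1)\rangle-\E\langle\psi\rangle\E\langle h_j\rangle$ now gives \eqref{eq:GG} up to $o(1)$.

Pass to a further subsequence along which the overlaps and the depths $\alpha^\ell\wedge\alpha^{\ell'}$ converge jointly in law. By Panchenko's theorem, the limit $\bR$ of one overlap is distributed as $P'(v)$, with $v$ uniform on $[0,1)$ and $P'$ a nondecreasing positive semidefinite path.

As $t_N>0$, the left derivative of $\Psi_N$ in $t$ is nonnegative. Since $\partial_t\varphi_N=\frac12(\Xi(Q)-\E\langle\Xi(\bR)\rangle)$, in the limit
\begin{equation}\label{eq:tder}
\int_0^1\Xi(P'(v))\,dv\leq\int_0^1\Xi(P(v))\,dv-2\theta .
\end{equation}
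For a unit vector $e\in\R^2$, the right derivative of $\varphi_N$ in $Y_{s,l}$ in the direction $ee^\top$ is
\[
\frac{N_s}{2N}\big(e^\top Q_se-\E\langle e^\top\bR_se\,\mathbf 1\{\alpha\wedge\alpha'\geq l\}\rangle\big).
\]
The corresponding derivative of $\Psi_N$ is nonpositive. In the limit, this gives the second inequality in
\[
\int_{a_l}^1e^\top P_s'(v)e\,dv\geq\E\big[e^\top\bR_se\,\mathbf 1\{\alpha\wedge\alpha'\geq l\}\big]\geq\int_{a_l}^1e^\top P_s(v)e\,dv-\frac{2\eta}{\lambda_s}.
\]
The first holds because the event has probability $1-a_l$ and $e^\top P_s'(v)e$ is nondecreasing.

Let $\Sigma_s(a)=\int_a^1(P_s'-P_s)\,dv$. The function $e^\top\Sigma_s(a)e$ is concave on each $[a_l,a_{l+1}]$ and vanishes at $a=1$. Hence $\Sigma_s(a)\succeq-(2\eta/\lambda_s)I$ for all $a\in[0,1]$.

For $\omega\in[0,1]$, let $\Gamma_s(v)$ be the gradient of $\Xi$ in its $s$-th argument at $(1-\omega)P(v)+\omega P'(v)$. It is a nonnegative combination of entrywise products of nondecreasing positive semidefinite paths. By the Schur product theorem, $\Gamma_s$ is itself such a path, and $\tr\Gamma_s\leq2\partial_s\xi(1)$. Integrating by parts,
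\[
\int_0^1\tr\big(\Gamma_s(P_s'-P_s)\big)dv=\tr\big(\Gamma_s(0+)\Sigma_s(0)\big)+\int_{(0,1)}\tr(\Sigma_s\,d\Gamma_s)\geq-\frac{4\eta\,\partial_s\xi(1)}{\lambda_s}.
\]
Summing over $s$ and integrating over $\omega$, we obtain
\[
\int_0^1\big(\Xi(P'(v))-\Xi(P(v))\big)dv\geq-4\eta\sum_s\frac{\partial_s\xi(1)}{\lambda_s}>-2\theta .
\]
This contradicts \eqref{eq:tder} and proves Lemma \ref{lem:interp}.\qed

\end{document}
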